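\documentclass[conference,a4paper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\KL}[2]{D(#1\,\|\,#2)}
\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\bz}{\boldsymbol{z}}

\begin{document}

\title{On the Sensitivity of Gibbs Algorithms: Exact Joint Ranges and Sharp Triangle Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The sensitivity of the Gibbs algorithm (GA) is known to be a signed sum of three relative entropies. This identity is strengthened to a complete description of the values that the four quantities take jointly, on average over a regularization factor drawn from a power law of arbitrarily small spread. The description consists of the identity and one nonlinear inequality, which is valid for all losses, datasets, and $\sigma$-finite priors. For one such law, it is the triangle inequality for the square roots of the three entropies. For a fixed regularization factor, it is shown that no additional constraint exists in general, whereas a dimension-free triangle inequality with an optimal constant holds under one-sided curvature conditions that allow nonconvex losses. As an application, the gap between the test and training errors of two GAs is bounded from below using one number computed from each dataset.
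\end{abstract}

\section{Introduction}

A Gibbs algorithm (GA) draws its model from the probability measure $G_\lambda$ that solves the empirical risk minimization problem with relative entropy regularization (ERM-RER), with a $\sigma$-finite prior $Q$ and a regularization factor $\lambda$ \cite{ERMRER}. The change in the expected empirical risk caused by replacing $G_\lambda$ with another measure $P$ is called the sensitivity \cite{ISIT22}. The main theorem of Perlaza, Esnaola, Bisson, and Poor \cite[Theorem~1]{Source} states that it equals
\begin{equation}\label{EqSource}
\sS_\lambda(P)=\lambda\,(a+b-c),
\end{equation}
where $a=\KL{G_\lambda}{Q}$, $b=\KL{P}{G_\lambda}$, and $c=\KL{P}{Q}$.

This identity has since been extended to negative regularization factors \cite{Zou} and to arbitrary pairs of measures \cite{Variations}. It underlies exact formulas for the generalization error \cite{Gaps}, and related formulas exist for $f$-divergence regularization \cite{Daunas}. These equalities do not indicate how large the sensitivity can be. The bound stated in \cite{ISIT22} addresses this point through the supremum, over all regularization factors, of the variance of the empirical risk. That constant is not controlled by the terms in \eqref{EqSource}, and it is infinite for a quadratic empirical risk with the Lebesgue prior.

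The difficulty is visible when $P$ is the output of an approximate sampler, or a GA trained on similar data. In such cases $a$ and $c$ are typically large, $b$ is small, and \eqref{EqSource} is a difference of large numbers. Which values can $\sS_\lambda(P)$, $a$, $b$, and $c$ take together? Does a small $b$ force a small sensitivity? Given that \eqref{EqSource} resembles the law of cosines, are $\sqrt a$, $\sqrt b$, and $\sqrt c$ the sides of a triangle?

This paper answers these questions. Let the regularization factor have distribution function $(\lambda/\lambda_0)^p$ on $(0,\lambda_0]$, so that $p=\infty$ is the setting of \cite{Source}. For a probability prior, let $A$, $B$, and $C$ be the means of $a$, $b$, and $c$. Theorem~\ref{ThMain}, which also covers $\sigma$-finite priors, shows that for every loss and every $p\in(1,\infty)$,
\begin{equation*}
B\geqslant C+\frac{A-p\,A^{1/p}C^{1-1/p}}{p-1}.
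\end{equation*}
For $p=2$, this reads $|\sqrt C-\sqrt A|\leqslant\sqrt B$. Theorem~\ref{ThRange} shows that this inequality and \eqref{EqSource} describe the closure of the joint range exactly. It also shows that for $p=\infty$ nothing can be added to \eqref{EqSource} and the nonnegativity of its terms. Any further constraint thus requires either averaging or an assumption on the problem. Theorem~\ref{ThFixed} takes the second route. For a fixed $\lambda$, it gives $|\sqrt c-\sqrt a|\leqslant\sqrt{\kappa b}$, with $\kappa$ a ratio of curvatures that cannot be reduced. With an additional transport term, it covers smooth nonconvex losses at every $\lambda$.

The closest earlier results are Chen's convexity theorem for convex functions of Gaussian vectors \cite{Chen} and the comparison of R\'enyi divergences in \cite{FMP}. Through the Donsker--Varadhan inequality, they imply Theorem~\ref{ThFixed} with $t=0$ for a Gaussian prior and a convex empirical risk. That case is not claimed as new. Relaxed triangle inequalities are also known when all three measures are Gaussian \cite{Zhang,Xiao}, and reversed ones under relative log-concavity with matched means \cite{Yu}. Joint ranges of other divergences are studied in \cite{HV,Sason}. Among the tools used below, integration over the regularization factor is standard in PAC-Bayesian theory \cite{Catoni,Maurer}, and averaging over the temperature to control fluctuations comes from spin glasses \cite{GG}. The coupling by F\"ollmer drifts follows \cite{Lehec,Chen}, and conditioning on a noisy observation is the idea behind stochastic localization \cite{Eldan}.

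\section{Problem Formulation}

Consider a set of models $\cM\subseteq\reals^d$, a set of patterns $\mathcal X$, and a set of labels $\mathcal Y$. The model $\theta$ assigns the label $f(\theta,x)$ to the pattern $x$, and errors are measured by a loss $\ell:\mathcal Y\times\mathcal Y\to[0,+\infty]$. A dataset $\bz=((x_1,y_1),\ldots,(x_n,y_n))$ determines the \emph{empirical risk}
\begin{equation}
\sL_{\bz}(\theta)=\frac1n\sum_{i=1}^n\ell\big(f(\theta,x_i),y_i\big),
\end{equation}
which is assumed to be Borel measurable. Every Borel function from $\cM$ to $[0,\infty)$ is an empirical risk, as seen by taking $n=1$, $y_1=0$, and $\ell(y,y')=|y-y'|$. The subscript $\bz$ is omitted when only one dataset is involved.

\subsection{Notation}

For a probability measure $P$ that is absolutely continuous with respect to a $\sigma$-finite measure $Q$, the relative entropy is $\KL{P}{Q}=\int\log\frac{\dd P}{\dd Q}\,\dd P$. It can be negative if $Q$ is not a probability measure. The positive part of $x$ is $x^+$, the Euclidean norm is $|\cdot|$, and the standard Gaussian measure on $\reals^d$ is $\gamma$. The Wasserstein distance $\mathcal W_2(P,P')$ is the minimum of $(\E|\Theta-\Theta'|^2)^{1/2}$ over all couplings of $P$ and $P'$. Integrals over intervals are oriented, that is, $\int_u^v=-\int_v^u$.

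\subsection{The ERM-RER Problem and its Solution}

The \emph{expected empirical risk} of $P$ is $\sR(P)=\int\sL\,\dd P$. Given a nonzero $\sigma$-finite measure $Q$ and $\lambda>0$, the ERM-RER problem asks for the probability measure that minimizes $\sR(P)+\lambda\KL{P}{Q}$. As in \cite{Source}, $\sL$ is assumed to be finite $Q$-almost everywhere. Let
\begin{equation}
\cK=\Big\{\lambda>0:\int(1+\sL)\,e^{-\sL/\lambda}\,\dd Q<\infty\Big\}.
\end{equation}
If nonempty, $\cK$ is an interval with left endpoint zero. It equals $(0,\infty)$ when $Q$ is a probability measure. For $\lambda\in\cK$, the solution $G_\lambda$, denoted by $P^{(Q,\lambda)}_{\boldsymbol\Theta|\boldsymbol Z=\bz}$ in \cite{Source}, satisfies
\begin{equation}\label{EqGibbs}
\frac{\dd G_\lambda}{\dd Q}=e^{(F(\lambda)-\sL)/\lambda},\quad
F(\lambda)=-\lambda\log\!\int\! e^{-\sL/\lambda}\dd Q .
\end{equation}
Its relative entropy with respect to the prior is denoted by $a(\lambda)=\KL{G_\lambda}{Q}$.

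A probability measure $P\ll Q$ is called \emph{admissible} if $\sL$ and $\log\frac{\dd P}{\dd Q}$ are $P$-integrable. This only requires the terms in \eqref{EqSource} to be finite. Each $G_\lambda$ with $\lambda\in\cK$ is admissible. If $Q$ is a probability measure, then so is every $P$ with $\KL{P}{G_\lambda}<\infty$, because the density in \eqref{EqGibbs} is bounded.

The next lemma collects standard facts, see \cite{Catoni,ERMRER}, in the form needed later.

\begin{lemma}\label{LemBasic}
The function $a$ is nonincreasing on $\cK$, and $F(\lambda)-F(\mu)=\int_\mu^\lambda a(s)\,\dd s$ for all $\lambda,\mu\in\cK$. For every admissible $P$ and all $\lambda\in\cK$,
\begin{equation}\label{EqGap}
\lambda\KL{P}{G_\lambda}=\sR(P)+\lambda\KL{P}{Q}-F(\lambda).
\end{equation}
Moreover, for all $\alpha>0$ such that $\alpha\lambda\in\cK$,
\begin{equation}\label{EqTwo}
\KL{P}{G_\lambda}\geqslant\int_\alpha^1\big(\KL{P}{Q}-a(s\lambda)\big)\,\dd s .
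\end{equation}
\end{lemma}
\begin{IEEEproof}
Integrating $\log\frac{\dd P}{\dd G_\lambda}=\log\frac{\dd P}{\dd Q}+\frac{\sL-F(\lambda)}{\lambda}$ with respect to $P$ gives \eqref{EqGap}. In particular, $F(\lambda)=\sR(G_\lambda)+\lambda a(\lambda)$. For $\mu<\lambda$, the nonnegativity of $\KL{G_\lambda}{G_\mu}$ and $\KL{G_\mu}{G_\lambda}$ then yields
\begin{equation*}
(\lambda-\mu)a(\lambda)\leqslant F(\lambda)-F(\mu)\leqslant(\lambda-\mu)a(\mu).
\end{equation*}
This proves the monotonicity of $a$ and, by Riemann sums, the integral formula. Finally, by \eqref{EqGap} at $\lambda$ and at $\alpha\lambda$, the right-hand side of \eqref{EqTwo} equals $\KL{P}{G_\lambda}-\alpha\KL{P}{G_{\alpha\lambda}}$.
\end{IEEEproof}

\section{Sensitivity of the ERM-RER Solution}

\begin{definition}[Sensitivity \cite{ISIT22}]
For $\lambda\in\cK$ and an admissible measure $P$, the sensitivity is $\sS_\lambda(P)=\sR(P)-\sR(G_\lambda)$.
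\end{definition}

The identity \eqref{EqSource} is the difference between \eqref{EqGap} at $P$ and at $G_\lambda$. It converts triangle inequalities into bounds on the sensitivity. Indeed, for $\kappa\geqslant1$ and $a,b\geqslant0$, let
\begin{align}
\Gamma^-_\kappa(a,b)&=2\sqrt{\kappa ab}+(\kappa-1)b,\label{EqGm}\\
\Gamma^+_\kappa(a,b)&=a+b-\big((\sqrt a-\sqrt{\kappa b})^+\big)^2.\label{EqGp}
\end{align}
Then, for $c\geqslant0$, the inequality $|\sqrt c-\sqrt a|\leqslant\sqrt{\kappa b}$ is equivalent to
\begin{equation}\label{EqEquiv}
-\Gamma^-_\kappa(a,b)\leqslant a+b-c\leqslant\Gamma^+_\kappa(a,b).
\end{equation}
Both functions are jointly concave and nondecreasing in $(a,b)$. For $\Gamma^+_\kappa$, this holds because it is the infimum over $s\in[0,1)$ of $(1-s)a+(1+\frac{s\kappa}{1-s})b$. Note also that $\Gamma^+_\kappa(a,b)\leqslant2\sqrt{\kappa ab}+b$.

\subsection{Arbitrary Losses and Priors}

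In this subsection, the dataset is fixed and the regularization factor is a random variable $\Lambda$ with values in $\cK$.

\begin{definition}[Regularity]
Given $p\in(1,\infty)$, the random variable $\Lambda$ is \emph{$p$-regular} if for all $s\geqslant1$ and $\lambda>0$,
\begin{equation}\label{EqRegular}
\Pr[\Lambda\leqslant s\lambda]\leqslant s^p\Pr[\Lambda\leqslant\lambda].
\end{equation}
\end{definition}

The exponential laws and the uniform law on $(0,\lambda_0]$ are $p$-regular for every $p$. The extremal example is the power law
\begin{equation}\label{EqPower}
\Pr[\Lambda\leqslant\lambda]=(\lambda/\lambda_0)^p,\qquad 0<\lambda\leqslant\lambda_0 .
\end{equation}
Its relative spread around $\lambda_0$ is of order $1/p$. For $p=\infty$, it is understood as $\Lambda=\lambda_0$.

The alternative algorithm is an arbitrary measurable family $(P_\lambda)$ of admissible measures. In particular, it may be chosen adversarially after $\Lambda$ is revealed. Let
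\begin{equation}\label{EqABC}
\begin{aligned}
A&=\E\big[a(\Lambda)^+\big], & B&=\E\big[\KL{P_\Lambda}{G_\Lambda}\big],\\
C&=\E\big[\KL{P_\Lambda}{Q}^+\big], & \bar\sS&=\E\big[\sS_\Lambda(P_\Lambda)/\Lambda\big].
\end{aligned}
\end{equation}
The positive parts have no effect when $Q$ is a probability measure. Define also $\Phi_\infty=0$ and, for $p\in(1,\infty)$,
\begin{equation}\label{EqPhi}
\Phi_p(A,C)=C+\frac{A-p\,A^{1/p}C^{1-1/p}}{p-1}.
\end{equation}
By Young's inequality, $\Phi_p(A,C)>0$ unless $A=C$. The main result is the following.

\begin{theorem}\label{ThMain}
Let the loss, the dataset, and the $\sigma$-finite measure $Q$ be arbitrary. Let $\Lambda$ be $p$-regular, with $p\in(1,\infty)$. If $A$ and $B$ in \eqref{EqABC} are finite, then $C$ is finite and
\begin{equation}\label{EqMain}
B\geqslant\Phi_p(A,C),
\end{equation}
where $\Phi_p$ is defined in \eqref{EqPhi}. If, in addition, $a(\Lambda)\geqslant0$ almost surely, then
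\begin{equation}\label{EqMainS}
\bar\sS\geqslant A+B-C\geqslant\frac{p}{p-1}\big(A-A^{1/p}C^{1-1/p}\big),
\end{equation}
and the first inequality is an equality when $Q$ is a probability measure.
\end{theorem}
\begin{IEEEproof}
Let $g=a^+$ on $\cK$ and $g=0$ on $(0,\infty)\setminus\cK$. The function $g$ is nonnegative and nonincreasing. Fix $\lambda\in\cK$, and write $b=\KL{P_\lambda}{G_\lambda}$ and $c=\KL{P_\lambda}{Q}$. The first step is to show that for all $\alpha>0$,
\begin{equation}\label{EqPoint}
b\geqslant\int_\alpha^1\big(c^+-g(s\lambda)\big)\,\dd s .
\end{equation}

Suppose that $\alpha\leqslant1$. By monotonicity, there is an $\alpha'\in[\alpha,1]$ such that $c^+-g(s\lambda)$ is nonpositive on $(\alpha,\alpha')$ and positive on $(\alpha',1)$. On the latter interval, $c^+=c$, and hence $c^+-g(s\lambda)\leqslant c-a(s\lambda)$. Thus, \eqref{EqPoint} follows from \eqref{EqTwo} at $\alpha'$.

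Suppose that $\alpha>1$. There is an $\alpha'\in[1,\alpha]$ such that $g(s\lambda)-c^+$ is positive on $(1,\alpha')$ and nonpositive on $(\alpha',\alpha)$. On the former interval, $s\lambda\in\cK$ and $g(s\lambda)=a(s\lambda)$, and hence $g(s\lambda)-c^+\leqslant a(s\lambda)-c$. Thus, \eqref{EqPoint} follows from \eqref{EqTwo} by letting its parameter increase to $\alpha'$.

The second step is to average \eqref{EqPoint}. Each level set $\{g>u\}$ is empty or an interval with left endpoint zero. Applying \eqref{EqRegular} to these sets and integrating over $u>0$ gives
\begin{equation}\label{EqScale}
\begin{aligned}
\E[g(s\Lambda)]&\leqslant s^{-p}A\quad\text{if } s\leqslant1,\\
\E[g(s\Lambda)]&\geqslant s^{-p}A\quad\text{if } s\geqslant1.
\end{aligned}
\end{equation}
From \eqref{EqPoint} with $\alpha=\frac12$, \eqref{EqScale}, and Tonelli's theorem, it follows that $C<\infty$. For a general $\alpha$, both the orientation of the integral and the inequality in \eqref{EqScale} are reversed at $1$. Therefore, for all $\alpha>0$,
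\begin{equation}\label{EqDual}
B\geqslant\int_\alpha^1(C-s^{-p}A)\,\dd s
=(1-\alpha)C-\frac{\alpha^{1-p}-1}{p-1}A .
\end{equation}
The choice $\alpha=(A/C)^{1/p}$ yields \eqref{EqMain}. If $A=0$ or $C=0$, let $\alpha\to0$ or $\alpha\to\infty$, respectively. Finally, \eqref{EqMainS} follows from \eqref{EqSource}, the inequality $c\leqslant c^+$, and \eqref{EqMain}.
\end{IEEEproof}

Averaging \eqref{EqSource} by itself gives only $\bar\sS\geqslant A-C$, which is the limit of \eqref{EqMainS} as $p\to\infty$. When $\Lambda\leqslant\lambda_0$ for some $\lambda_0\in\cK$, the condition $a(\Lambda)\geqslant0$ is only a normalization. Multiplying $Q$ by $e^{a(\lambda_0)}$ enforces it and changes neither the GA nor the sensitivity.

The next theorem shows that no constraint is missing from Theorem~\ref{ThMain}.

\begin{theorem}\label{ThRange}
Let $\Lambda$ follow the law \eqref{EqPower}, with $p\in(1,\infty]$. Consider the finite quadruples $(\bar\sS,A,B,C)$ generated by all empirical risks, all probability measures $Q$, and all admissible families $(P_\lambda)$. The closure of this set consists exactly of the quadruples that satisfy
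\begin{equation}\label{EqRange}
A,C\geqslant0,\quad B\geqslant\Phi_p(A,C),\quad\bar\sS=A+B-C .
\end{equation}
The closure is the same if $\cM$ is restricted to have at most four models.
\end{theorem}
\begin{IEEEproof}
Necessity follows from \eqref{EqSource} and Theorem~\ref{ThMain}. For sufficiency, scaling the risk reduces the problem to $\lambda_0=1$, and by continuity of $\Phi_p$ it can be assumed that $A,C>0$. The boundary $B=\Phi_p(A,C)$ is treated first.

\emph{The boundary for $p<\infty$.} Let $N>\max\{A,C\}$, $\mu=(A/N)^{1/p}$, and $\nu=(C/N)^{1/p}$. Take two models with risks $0$ and $\mu N$, and prior masses proportional to $e^{-N}$ and $1$. Let $P_\lambda$ select the first model if $\lambda\leqslant\nu$, and the second otherwise. With $\eta=\log(1+e^{-N})$,
\begin{equation}\label{EqFN}
F(\lambda)/\lambda=N\min\{1,\mu/\lambda\}+\eta-e_N(\lambda),
\end{equation}
where $e_N(\lambda)=\log(1+e^{-N|1-\mu/\lambda|})\in[0,\log2]$. As $N\to\infty$, $\mu\to0$, so that $e_N(\lambda)\to0$ for every $\lambda>0$.

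First, $\E[\KL{P_\Lambda}{Q}]=N\nu^p+\eta\to C$. Second, Lemma~\ref{LemBasic} and integration by parts give
\begin{equation}\label{EqParts}
\E[a(\Lambda)]=\E[F'(\Lambda)]=pF(1)-(p-1)\,\E[F(\Lambda)/\Lambda].
\end{equation}
If $F(\lambda)$ is replaced with $N\min\{\lambda,\mu\}$, the last expression equals $N\mu^p=A$. Hence, $\E[a(\Lambda)]\to A$ by \eqref{EqFN} and bounded convergence. Third, by \eqref{EqGap}, $\KL{P_\lambda}{G_\lambda}-e_N(\lambda)$ equals $N(1-\mu/\lambda)^+$ if $\lambda\leqslant\nu$, and $N(\mu/\lambda-1)^+$ otherwise. Therefore, up to a vanishing term, $\E[\KL{P_\Lambda}{G_\Lambda}]$ equals
\begin{equation*}
N\int_\mu^\nu\Big(1-\frac\mu\lambda\Big)p\lambda^{p-1}\,\dd\lambda=\Phi_p(A,C).
\end{equation*}

\emph{The boundary for $p=\infty$.} Take three models and a small $\epsilon>0$. Let the probability measures $G$, $P$, and $Q$ assign to the first two models the masses
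\begin{equation*}
(\epsilon,\epsilon^2),\quad(0,\epsilon),\quad\text{and}\quad\big(\epsilon e^{-A/\epsilon},\epsilon e^{-C/\epsilon}\big),
\end{equation*}
respectively. Let $\sL$ be $-\log\frac{\dd G}{\dd Q}$ plus a constant that makes it nonnegative. Then $G$ is the Gibbs measure at $\lambda=1$. As $\epsilon\to0$, it holds that $\KL{G}{Q}\to A$, $\KL{P}{Q}\to C$, and $\KL{P}{G}\to0$.

\emph{Larger values of $B$.} Fix one of the problems above and $T>0$. Add a model with risk $T/\delta$. Give it mass $\delta$ under $Q$ and under each $P_\lambda$, and multiply all other masses by $1-\delta$. Then $\KL{P_\lambda}{Q}$ is multiplied by $1-\delta$, and $\sR(P_\lambda)$ becomes $(1-\delta)\sR(P_\lambda)+T$.

Once $T/\delta$ exceeds the other risks, the integral in \eqref{EqGibbs} is multiplied by a factor in $[1-\delta,1]$. Thus, the change in $F(\lambda)/\lambda$ vanishes uniformly as $\delta\to0$. The change in $\E[a(\Lambda)]$ also vanishes. This follows from \eqref{EqParts} if $p<\infty$, and from $a(\lambda)=(F(\lambda)-\sR(G_\lambda))/\lambda$ at $\lambda=1$ if $p=\infty$. By \eqref{EqGap}, the only effect in the limit is that $B$ increases by $T\,\E[1/\Lambda]$. Since $\E[1/\Lambda]$ is finite and $T$ is arbitrary, the proof is complete.
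\end{IEEEproof}

For $p=\infty$, the value of $C$ in \eqref{EqRange} is free. Hence, at a fixed $\lambda$, the sensitivity can be arbitrarily negative even though $a$ and $b$ are both arbitrarily small. The following corollary shows that every finite $p$ rules this out.

\begin{corollary}\label{CorTriangle}
Under the assumptions of Theorem~\ref{ThMain}, with $p\geqslant2$,
\begin{equation}\label{EqTriangle}
\big|\sqrt C-\sqrt A\big|\leqslant\sqrt{(p-1)B}.
\end{equation}
If $a(\Lambda)\geqslant0$ almost surely, then $\bar\sS\geqslant-\Gamma^-_{p-1}(A,B)$. If $Q$ is a probability measure, then also $\bar\sS\leqslant\Gamma^+_{p-1}(A,B)$.
\end{corollary}
\begin{IEEEproof}
The weighted inequality of arithmetic and geometric means gives, as in \cite{KM},
\begin{equation*}
p\,A^{1/p}C^{1-1/p}\leqslant2\sqrt{AC}+(p-2)C .
\end{equation*}
Hence, $(p-1)\Phi_p(A,C)\geqslant(\sqrt C-\sqrt A)^2$. The claims follow from Theorem~\ref{ThMain} and \eqref{EqEquiv}.
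\end{IEEEproof}

For $p=2$, a probability prior, and $B\leqslant A$, the corollary reads
\begin{equation}
|\bar\sS|\leqslant2\sqrt{AB}.
\end{equation}
Since $\Phi_2(A,C)=(\sqrt C-\sqrt A)^2$, Theorem~\ref{ThRange} shows that every value in this interval is approached. In this sense, \eqref{EqSource} is a law of cosines on average.

The same estimates apply to most individual values of the regularization factor, uniformly over the alternative algorithm.

\begin{corollary}
Let $Q$ be a probability measure, and let $\Lambda$ be $p$-regular, with $p\geqslant2$ and $A<\infty$. Let $\epsilon>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$ over $\Lambda$, every $P$ with $\KL{P}{G_\Lambda}\leqslant\epsilon$ satisfies
\begin{equation}
|\sS_\Lambda(P)|\leqslant\Lambda\big(2\sqrt{e\,pA\epsilon/\delta}+p\epsilon\big).
\end{equation}
\end{corollary}
\begin{IEEEproof}
For $|\tau|\leqslant1/p$, let $\alpha=1/(1+\tau)$ and
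\begin{equation*}
I_\tau(\lambda)=\frac1\alpha\int_\alpha^1\big(a(s\lambda)-a(\lambda)\big)\,\dd s\geqslant0 .
\end{equation*}
Eliminating $\KL{P}{Q}$ from \eqref{EqTwo} by means of \eqref{EqSource} yields
\begin{equation*}
-\tau\,\sS_\lambda(P)/\lambda\leqslant\KL{P}{G_\lambda}+I_\tau(\lambda).
\end{equation*}
Moreover,
\begin{equation*}
\E[I_\tau(\Lambda)]\leqslant A\,\frac{(1+\tau)^p-1-p\tau}{p-1}\leqslant\frac{e\,pA\tau^2}{2},
\end{equation*}
where the first inequality is due to \eqref{EqScale}, and the second to Taylor's theorem. Fix $\tau\in(0,1/p]$. By Markov's inequality, with probability at least $1-\delta$, both $I_\tau(\Lambda)$ and $I_{-\tau}(\Lambda)$ are at most $e\,pA\tau^2/\delta$. On this event, $|\sS_\Lambda(P)|/\Lambda\leqslant\epsilon/\tau+e\,pA\tau/\delta$. It remains to choose $1/\tau=\max\{p,\sqrt{e\,pA/(\epsilon\delta)}\}$.
\end{IEEEproof}

\subsection{Fixed Regularization Factors}

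In this subsection, $\lambda$ is fixed, $\cM=\reals^d$, and $Q$ is a probability measure. Assume that $Q$ and $G_\lambda$ have Lebesgue densities $e^{-V}$ and $e^{-U}$, where $V$ and $U=V+(\sL-F(\lambda))/\lambda$ are real valued. Assume also that for some $M>0$ and some real $k\leqslant M$,
\begin{equation}\label{EqCurv}
V-\tfrac M2|\cdot|^2\text{ is concave},\qquad U-\tfrac k2|\cdot|^2\text{ is convex}.
\end{equation}
Neither $V$ nor $\sL$ needs to be convex. The first condition holds for Student priors and for all mixtures of Gaussian measures with covariance $M^{-1}I$. Both conditions hold, possibly with $k<0$, whenever $V$ and $\sL$ have bounded Hessians.

The proof of the next theorem relies on F\"ollmer's representation of the relative entropy \cite{Follmer}. Let $\beta$ be a standard Brownian motion in $\reals^d$. A \emph{drift} is a progressively measurable process $u$ with $\|u\|^2=\E\int_0^1|u(\tau)|^2\dd\tau<\infty$. Let $X(u)=\beta(1)+\int_0^1u(\tau)\,\dd\tau$.

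\begin{lemma}[\cite{Lehec}]\label{LemFollmer}
If $X(u)$ has law $\nu$, then $\KL{\nu}{\gamma}\leqslant\frac12\|u\|^2$. Conversely, if $\KL{\nu}{\gamma}<\infty$ and the Laplace transform of $\nu$ is finite everywhere, then there is a drift $u$ such that $X(u)$ has law $\nu$ and equality holds.
\end{lemma}
\begin{IEEEproof}
The first claim is \cite[Proposition~1]{Lehec} combined with data processing. The second is \cite[Theorem~4 and Lemma~10]{Lehec}, provided that pathwise uniqueness holds for $\dd X=\dd\beta+\nabla\log H(\tau,X)\,\dd\tau$, where
\begin{equation*}
H(\tau,\theta)=(1-\tau)^{-\frac d2}\!\int\exp\Big(\frac{|\omega|^2}{2}-\frac{|\omega-\theta|^2}{2(1-\tau)}\Big)\dd\nu(\omega).
\end{equation*}
Because the Laplace transform is finite, $H$ is positive and smooth on $[0,1)\times\reals^d$. The coefficient of the equation is therefore locally Lipschitz. This gives uniqueness on $[0,1)$ and, by continuity of the paths, on $[0,1]$.
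\end{IEEEproof}

\begin{theorem}\label{ThFixed}
Assume \eqref{EqCurv}. Let $a=\KL{G_\lambda}{Q}$, and let $P$ satisfy $b=\KL{P}{G_\lambda}<\infty$. Given $t\geqslant0$ with $k+t>0$, let
\begin{equation}
\kappa=\frac{M+t}{k+t},\qquad
b_t=\bigg(\sqrt b+\frac{t\,\mathcal W_2(P,G_\lambda)}{\sqrt{2(k+t)}}\bigg)^2,
\end{equation}
with $b_0=b$. If $b_t<\infty$, then
\begin{equation}\label{EqFixed}
-\lambda\,\Gamma^-_\kappa(a,b_t)\leqslant\sS_\lambda(P)\leqslant\lambda\,\Gamma^+_\kappa(a,b_t),
\end{equation}
where $\Gamma^\mp_\kappa$ are defined in \eqref{EqGm} and \eqref{EqGp}. In particular, if $k>0$,
\begin{equation}\label{EqFixedTri}
\Big|\sqrt{\KL{P}{Q}}-\sqrt{\KL{G_\lambda}{Q}}\Big|\leqslant\sqrt{\tfrac Mk\KL{P}{G_\lambda}}.
\end{equation}
For all $0<k\leqslant M$, the constant $M/k$ is optimal for both signs of the difference.
\end{theorem}
\begin{IEEEproof}
Write $G=G_\lambda$ and $c=\KL{P}{Q}$.

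\emph{The case $t=0$.} By \eqref{EqSource} and \eqref{EqEquiv}, it suffices to prove \eqref{EqFixedTri}. A dilation reduces the problem to $M=1$ and $0<k\leqslant1$. If $P$ is conditioned on growing balls, its relative entropies with respect to $G$ and $Q$ tend to $b$ and $c$ by dominated convergence. Hence, $P$ can be assumed to have compact support.

Let $\bar V=-\log\frac{\dd Q}{\dd\gamma}$ and $\bar U=-\log\frac{\dd G}{\dd\gamma}$. By \eqref{EqCurv}, $\bar V$ is concave and $\bar U+\frac{1-k}2|\cdot|^2$ is convex. If $v$ is a supergradient of $\bar V$ at $\theta$, then
\begin{equation*}
1=\int e^{-\bar V}\dd\gamma\geqslant e^{-\bar V(\theta)+\langle v,\theta\rangle+|v|^2/2}\geqslant e^{-\bar V(\theta)-|\theta|^2/2}.
\end{equation*}
Thus, $|\bar V|$ grows at most quadratically, and so does the negative part of $\bar U$. For every drift $u$, the quantities
\begin{align*}
J_Q(u)&=\tfrac12\|u\|^2+\E\,\bar V(X(u)),\\
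J_G(u)&=\tfrac12\|u\|^2+\E\,\bar U(X(u))
\end{align*}
are then well defined, and $J_Q(u)$ is finite. If $X(u)$ has law $\nu$, Lemma~\ref{LemFollmer} gives $J_Q(u)\geqslant\KL{\nu}{Q}\geqslant0$ and $J_G(u)\geqslant\KL{\nu}{G}\geqslant0$.

The measure $G$ has Gaussian tails and $P$ has compact support. Hence, both have finite Laplace transforms, and $\KL{G}{\gamma}=a-\int\bar V\dd G$ and $\KL{P}{\gamma}=c-\int\bar V\dd P$ are finite. Let $u_0$ and $u_1$ be the drifts that Lemma~\ref{LemFollmer} provides for $G$ and $P$, with the same Brownian motion. Then
\begin{equation*}
J_Q(u_0)=a,\ \ J_Q(u_1)=c,\ \ J_G(u_0)=0,\ \ J_G(u_1)=b .
\end{equation*}
Let $r=\|u_1-u_0\|/\sqrt2$ and $u_s=u_0+s(u_1-u_0)$ for all $s\in\reals$. Both $X(u_s)$ and $\frac12\|u_s\|^2-r^2s^2$ are affine in $s$.

It follows that $J_Q(u_s)-r^2s^2$ is concave on $\reals$. With $m$ a supergradient of this function at zero,
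\begin{equation*}
0\leqslant J_Q(u_s)\leqslant a+ms+r^2s^2\quad\text{for all }s\in\reals .
\end{equation*}
This forces $m^2\leqslant4ar^2$, as in the classical bound on the slope of a smooth nonnegative function. Taking $s=1$ gives $c\leqslant(\sqrt a+r)^2$. The same argument with $u_0$ and $u_1$ exchanged gives $a\leqslant(\sqrt c+r)^2$. Hence,
\begin{equation}\label{EqLip}
|\sqrt c-\sqrt a|\leqslant r .
\end{equation}

Next, $\E|X(u_1)-X(u_0)|^2\leqslant2r^2$ by the Cauchy--Schwarz inequality. Thus, the coefficient of $s^2$ in the polynomial $\frac12\|u_s\|^2-\frac{1-k}2\E|X(u_s)|^2$ is at least $kr^2$. Since $J_G(u_s)$ is the sum of this polynomial and a convex function of $s$, for all $s\in(0,1)$,
\begin{equation*}
0\leqslant J_G(u_s)\leqslant sb-kr^2s(1-s).
\end{equation*}
Dividing by $s$ and letting $s\to0$ gives $r^2\leqslant b/k$. Together with \eqref{EqLip}, this proves \eqref{EqFixedTri}.

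\emph{The case $t>0$.} For a probability measure $\nu$ and $\omega\in\reals^d$, let $\nu^\omega$ be the probability measure proportional to $e^{-t|\theta-\omega|^2/2}\dd\nu(\theta)$. It is the conditional law of $\Theta\sim\nu$ given $\Theta+\Xi/\sqrt t=\omega$, where $\Xi\sim\gamma$ is independent of $\Theta$. Note that $G^\omega$ is the Gibbs measure with prior $Q^\omega$ and the same $\sL$ and $\lambda$. This pair satisfies \eqref{EqCurv} with constants $M+t$ and $k+t$.

The effect of moving $\omega$ is estimated first. Let $\bar\theta$ be the mean of $G^\omega$, and let $\psi(v)=\log\int e^{\langle v,\theta-\bar\theta\rangle}\dd G^\omega(\theta)$. The Hessian of $\psi$ is the covariance of a $(k+t)$-strongly log-concave measure, which is at most $(k+t)^{-1}I$ \cite{BL}. Hence, $\psi(v)\leqslant|v|^2/(2(k+t))$. Given $\omega'$, let $v=t(\omega'-\omega)$ and $\zeta=|v|/\sqrt{2(k+t)}$. For every $\nu$ with $\KL{\nu}{G^\omega}<\infty$,
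\begin{align}
\KL{\nu}{G^{\omega'}}&=\KL{\nu}{G^\omega}-\int\langle v,\theta-\bar\theta\rangle\,\dd\nu+\psi(v)\nonumber\\
&\leqslant\big(\sqrt{\KL{\nu}{G^\omega}}+\zeta\big)^2,\label{EqTilt}
\end{align}
where \eqref{EqTilt} uses $\psi(v)\leqslant\zeta^2$ and the Donsker--Varadhan inequality $-s\int\langle v,\theta-\bar\theta\rangle\dd\nu\leqslant\KL{\nu}{G^\omega}+s^2\zeta^2$, optimized over $s>0$.

Let $(\Theta,\Theta')$ be an optimal coupling of $P$ and $G$, independent of $\Xi$. Set $\Omega=\Theta+\Xi/\sqrt t$, $\Omega'=\Theta'+\Xi/\sqrt t$, and
\begin{equation*}
\hat a=\KL{G^{\Omega'}}{Q^{\Omega'}},\qquad\hat b=\KL{P^\Omega}{G^{\Omega'}}.
\end{equation*}
The chain rule for relative entropy gives $\E[\hat a]\leqslant a$ and $\E[\KL{P^\Omega}{G^\Omega}]\leqslant b$. Since $\Omega'-\Omega=\Theta'-\Theta$, Minkowski's inequality and \eqref{EqTilt} give $\E[\hat b]\leqslant b_t$. The case already proved, applied with the prior $Q^{\Omega'}$ and the alternative $P^\Omega$, shows that almost surely
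\begin{equation*}
-\lambda\Gamma^-_\kappa(\hat a,\hat b)\leqslant\sR(P^\Omega)-\sR(G^{\Omega'})\leqslant\lambda\Gamma^+_\kappa(\hat a,\hat b).
\end{equation*}
The mean of the middle term is $\sS_\lambda(P)$. As $\Gamma^\mp_\kappa$ are concave and nondecreasing, \eqref{EqFixed} follows from Jensen's inequality.

\emph{Optimality.} Let $d=M=1$, $\kappa=1/k$, and $Q=\gamma$. For $m,T>0$, take $U(\theta)=\frac{(\theta-m)^2}{2\kappa}+((|\theta|-T)^+)^2$, up to a constant. Then \eqref{EqCurv} holds. Since $U-V$ is bounded from below, $G$ is the Gibbs measure of a nonnegative risk. For $\epsilon>0$, let $P$ be Gaussian with mean $m\pm\sqrt{2\kappa\epsilon}$ and variance $\kappa$. With $a_0=\frac12(\kappa-1-\log\kappa)$, it holds that $c=\frac12(m\pm\sqrt{2\kappa\epsilon})^2+a_0$. As $T\to\infty$, $b\to\epsilon$ and $a\to\frac12m^2+a_0$. Letting then $m\to\infty$ gives $\sqrt c-\sqrt a\to\pm\sqrt{\kappa\epsilon}$.
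\end{IEEEproof}

The last example satisfies \eqref{EqCurv} with $M=1$ and $k=0$ for every $\kappa$, while $|\sS_\lambda(P)|/(\lambda\sqrt{ab})$ approaches $2\sqrt\kappa$. The transport term in $b_t$ therefore cannot be removed.

\section{Validation of Gibbs Algorithms}

Let $\bz_0=(\bz_1,\bz_2)$ be the aggregation of two datasets of sizes $n_1$ and $n_2$, and let $n_0=n_1+n_2$. The setting is that of homogeneous priors and proportional regularization in \cite{Source}. That is, for $i\in\{0,1,2\}$, the GA trained on $\bz_i$, denoted by $G^{(i)}$, uses a common probability measure $Q$ and the regularization factor $\Lambda_i=\frac{n_0}{n_i}\Lambda_0$. If $\Lambda_0$ is $p$-regular, then so are $\Lambda_1$ and $\Lambda_2$. All errors $\sR_{\bz_i}(G^{(j)})$, and the numbers
\begin{equation}\label{EqAi}
A_i=\E\big[\KL{G^{(i)}}{Q}\big],
\end{equation}
are assumed to be finite. The results are expressed through $\Psi_p(x,y)=\Phi_p(x,y)+\Phi_p(y,x)$, which factors as
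\begin{equation}\label{EqPsi}
\Psi_p(x,y)=\tfrac{p}{p-1}\big(x^{\frac1p}-y^{\frac1p}\big)\big(x^{1-\frac1p}-y^{1-\frac1p}\big).
\end{equation}

\subsection{Training on the Constituent Datasets}

The weighted excess of the test errors over the training errors is
\begin{align}
\Delta={}&\tfrac{n_1}{n_0}\big(\sR_{\bz_1}(G^{(2)})-\sR_{\bz_1}(G^{(1)})\big)\nonumber\\
&+\tfrac{n_2}{n_0}\big(\sR_{\bz_2}(G^{(1)})-\sR_{\bz_2}(G^{(2)})\big).\label{EqDelta}
\end{align}
It is shown in \cite[Corollaries~2 and~3]{Source} that $\Delta/\Lambda_0$ is the Jeffreys divergence between the two GAs, and hence that $\Delta\geqslant0$. The next theorem replaces zero with an explicit quantity.

\begin{theorem}\label{ThVal}
If $\Lambda_0$ is $p$-regular, then
\begin{equation}
\E[\Delta/\Lambda_0]\geqslant\Psi_p(A_1,A_2),
\end{equation}
where $A_i$ and $\Psi_p$ are defined in \eqref{EqAi} and \eqref{EqPsi}.
\end{theorem}
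\begin{IEEEproof}
Theorem~\ref{ThMain}, applied to $\bz_i$ with the alternative $G^{(j)}$, gives for all $i,j\in\{0,1,2\}$,
\begin{equation}\label{EqPair}
\E\big[\KL{G^{(j)}}{G^{(i)}}\big]\geqslant\Phi_p(A_i,A_j).
\end{equation}
By \eqref{EqSource}, $\Delta/\Lambda_0=\KL{G^{(2)}}{G^{(1)}}+\KL{G^{(1)}}{G^{(2)}}$, and the claim follows.
\end{IEEEproof}

Each $A_i$ depends only on $\bz_i$. Two parties whose numbers $A_1$ and $A_2$ differ can thus certify a gap between test and training errors without exchanging data or models.

\subsection{Training on the Aggregated Dataset}

The same argument bounds the reduction of the error on a new dataset that is obtained by aggregating it with the existing one.

\begin{theorem}
If $\Lambda_0$ is $p$-regular, then
\begin{equation}\label{EqAgg}
\E\bigg[\frac{\sR_{\bz_2}(G^{(1)})-\sR_{\bz_2}(G^{(0)})}{\Lambda_2}\bigg]\geqslant\Psi_p(A_0,A_1).
\end{equation}
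\end{theorem}
\begin{IEEEproof}
Since $\sL_{\bz_0}/\Lambda_0=\sL_{\bz_1}/\Lambda_1+\sL_{\bz_2}/\Lambda_2$, the function $\log\frac{\dd G^{(0)}}{\dd G^{(1)}}$ equals $-\sL_{\bz_2}/\Lambda_2$ up to a constant. The fraction in \eqref{EqAgg} is therefore $\KL{G^{(0)}}{G^{(1)}}+\KL{G^{(1)}}{G^{(0)}}$, and \eqref{EqPair} applies.
\end{IEEEproof}

For $p=2$, dropping the nonnegative term $\sR_{\bz_2}(G^{(0)})$ gives
\begin{equation*}
\sqrt{A_0}\leqslant\sqrt{A_1}+\big(\tfrac12\E[\sR_{\bz_2}(G^{(1)})/\Lambda_2]\big)^{1/2}.
\end{equation*}
This bounds the relative entropy of the aggregated GA before it is trained.

\subsection{Special Cases}

Let $Q$ be Gaussian with covariance $M^{-1}I$, and let the regularization factors be deterministic. Suppose that each empirical risk becomes convex after adding $\frac h2|\cdot|^2$, for some $h\geqslant0$. Then \eqref{EqCurv} holds with $k=M-h/\lambda$, and Theorem~\ref{ThFixed} takes the following form.

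\begin{corollary}
Under these assumptions, for all $\lambda>0$ and all $P$ with $b=\KL{P}{G_\lambda}<\infty$,
\begin{equation}\label{EqGauss}
|\sS_\lambda(P)|\leqslant\lambda\big(2\sqrt{2\,a(\lambda)\,b'}+b'\big),
\end{equation}
where $b'=\big(\sqrt b+\sqrt{2h/\lambda}\,\mathcal W_2(P,G_\lambda)\big)^2$. Moreover, if $\Lambda_1$ and $\Lambda_2$ exceed $h/M$, then $\Delta$ in \eqref{EqDelta} satisfies
\begin{equation}\label{EqGaussVal}
\Delta\geqslant\big(2\Lambda_0-\tfrac hM\big)\big(\sqrt{A_1}-\sqrt{A_2}\big)^2 .
\end{equation}
\end{corollary}
\begin{IEEEproof}
In \eqref{EqFixed}, take $t=(2h/\lambda-M)^+$. Then $k+t$ is positive and at least $h/\lambda$, so that $\kappa\leqslant2$ and $b_t\leqslant b'$. This gives \eqref{EqGauss}. For $\{i,j\}=\{1,2\}$, the inequality \eqref{EqFixedTri} gives
\begin{equation*}
\KL{G^{(j)}}{G^{(i)}}\geqslant\big(1-\tfrac{h}{M\Lambda_i}\big)\big(\sqrt{A_1}-\sqrt{A_2}\big)^2 .
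\end{equation*}
Adding the two inequalities and using $1/\Lambda_1+1/\Lambda_2=1/\Lambda_0$ yields \eqref{EqGaussVal}.
\end{IEEEproof}

Neither bound involves the dimension, the range of the loss, or a Lipschitz constant. Apart from the divergences and the transport distance between the measures involved, the loss enters only through the one-sided curvature bound $h$.

\begin{thebibliography}{99}

\bibitem{ERMRER} S.~M. Perlaza, G.~Bisson, I.~Esnaola, A.~Jean-Marie, and S.~Rini, ``Empirical risk minimization with relative entropy regularization,'' \emph{IEEE Trans. Inf. Theory}, vol.~70, no.~7, pp.~5122--5161, 2024.

\bibitem{ISIT22} S.~M. Perlaza, G.~Bisson, I.~Esnaola, A.~Jean-Marie, and S.~Rini, ``Empirical risk minimization with relative entropy regularization: Optimality and sensitivity analysis,'' in \emph{Proc. IEEE ISIT}, 2022.

\bibitem{Source} S.~M. Perlaza, I.~Esnaola, G.~Bisson, and H.~V. Poor, ``On the validation of Gibbs algorithms: Training datasets, test datasets and their aggregation,'' in \emph{Proc. IEEE ISIT}, 2023.

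\bibitem{Zou} X.~Zou, S.~M. Perlaza, I.~Esnaola, E.~Altman, and H.~V. Poor, ``The worst-case data-generating probability measure in statistical learning,'' \emph{IEEE J. Sel. Areas Inf. Theory}, vol.~5, pp.~175--189, 2024.

\bibitem{Variations} S.~M. Perlaza and G.~Bisson, ``Variations on the expectation due to changes in the probability measure,'' arXiv:2502.02887, 2025.

\bibitem{Gaps} S.~M. Perlaza and X.~Zou, ``The generalization error of machine learning algorithms,'' arXiv:2411.12030, 2024.

\bibitem{Daunas} F.~Daunas, I.~Esnaola, S.~M. Perlaza, and H.~V. Poor, ``Empirical risk minimization with $f$-divergence regularization,'' arXiv:2601.13191, 2026.

\bibitem{Chen} W.-K. Chen, ``A Gaussian convexity for logarithmic moment generating functions with applications in spin glasses,'' arXiv:2311.08351, 2023.

\bibitem{FMP} M.~Fern\'andez-Unzueta, J.~Melbourne, and G.~Palafox-Castillo, ``On convex functions of Gaussian variables,'' arXiv:2510.06676, 2025.

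\bibitem{Zhang} Y.~Zhang \emph{et al.}, ``On the properties of Kullback-Leibler divergence between multivariate Gaussian distributions,'' in \emph{Proc. NeurIPS}, 2023.

\bibitem{Xiao} S.~Xiao, Y.~Zhang, C.~Liu, Y.~Ding, K.~Li, and K.~Li, ``Relaxed triangle inequality for Kullback-Leibler divergence between multivariate Gaussian distributions,'' arXiv:2602.02577, 2026.

\bibitem{Yu} Y.~Yu, ``Relative log-concavity and a pair of triangle inequalities,'' arXiv:1010.2043, 2010.

\bibitem{HV} P.~Harremo\"es and I.~Vajda, ``Joint range of $f$-divergences,'' arXiv:1001.4432, 2010.

\bibitem{Sason} I.~Sason, ``On the R\'enyi divergence and the joint range of relative entropies,'' in \emph{Proc. IEEE ISIT}, 2015.

\bibitem{Catoni} O.~Catoni, \emph{PAC-Bayesian Supervised Classification: The Thermodynamics of Statistical Learning}. Institute of Mathematical Statistics, 2007.

\bibitem{Maurer} A.~Maurer, E.~Mirzaei, and M.~Pontil, ``Generalization of Gibbs and Langevin Monte Carlo algorithms in the interpolation regime,'' arXiv:2510.06028, 2025.

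\bibitem{GG} S.~Ghirlanda and F.~Guerra, ``General properties of overlap probability distributions in disordered spin systems. Towards Parisi ultrametricity,'' \emph{J. Phys. A}, vol.~31, pp.~9149--9155, 1998.

\bibitem{Lehec} J.~Lehec, ``Representation formula for the entropy and functional inequalities,'' \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, vol.~49, no.~3, pp.~885--899, 2013. Numbering as in arXiv:1006.3028.

\bibitem{Eldan} R.~Eldan, ``Thin shell implies spectral gap up to polylog via a stochastic localization scheme,'' \emph{Geom. Funct. Anal.}, vol.~23, pp.~532--569, 2013.

\bibitem{KM} F.~Kittaneh and Y.~Manasrah, ``Improved Young and Heinz inequalities for matrices,'' \emph{J. Math. Anal. Appl.}, vol.~361, pp.~262--269, 2010.

\bibitem{Follmer} H.~F\"ollmer, ``An entropy approach to the time reversal of diffusion processes,'' in \emph{Stochastic Differential Systems}, Lecture Notes in Control and Information Sciences, vol.~69. Springer, 1985, pp.~156--163.

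\bibitem{BL} H.~J. Brascamp and E.~H. Lieb, ``On extensions of the Brunn-Minkowski and Pr\'ekopa-Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation,'' \emph{J. Funct. Anal.}, vol.~22, pp.~366--389, 1976.

\end{thebibliography}

\end{document}
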